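# On Re-Balancing Drivers with Uncertain Responses in Ride-Sourcing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the indirect control of self-interested drivers when the ride-sourcing company knows only a probability distribution for each driver's response. With deterministic responses, the problem of choosing which of $m$ drivers to inform so as to minimize the expected wait has a constant-factor approximation. We show that it is NP-hard to approximate within $2^{m^{1/4}}$ if informed drivers ignore the information with any fixed probability in $(0,1)$. We then assume that, under every control, each driver is unavailable with probability at least $\delta\in(0,1/2]$. For independent drivers, metric travel times in $[1,\Delta]$ and waits capped at $\Delta$, the best polynomial-time ratio is
$$(2+\log_{1/\delta}\Delta)^{\Theta(\log(1/\delta))}$$
unless P = NP. For fixed $\Delta$ and $\delta\to0$ it is $(1/\delta)^{1+o(1)}$. The lower bounds hold for binary information sharing. The algorithms allow any explicit list of messages and payment offers, and respect a budget on expected payments.

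## I. Introduction

The time a customer waits for a ride depends on where the idle drivers are, and a ride-sourcing company cannot place those drivers itself. Sadeghi and Smith [1] proposed two ways to influence them: showing the positions of the fleet to selected drivers, and paying drivers to move. Both methods assume that the company knows each driver's profit function, and hence the exact vertex at which the driver will wait.

A model of driver behavior fitted to data gives, at best, a distribution over vertices. A driver may ignore a message, choose a location other than the predicted one, or log off. In this paper, we ask how well the controls of [1] can be optimized in that situation.

The answer depends on whether the company can ever be sure of a driver. If some responses are certain and others are not, then no useful worst-case guarantee is possible. If every driver has some chance of being unavailable, then guarantees return. We determine them up to a constant factor in the exponent.

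*Related Work:* The information sharing problem was shown to be NP-hard in [1], and a maximum-wait version was added in [2]. The deterministic problem is a special case of matroid median, so it has a $7.081$-approximation [3]. Uncertain adherence and probabilistic location choice appear in recent re-balancing models [4], [5]. We are not aware of an approximability analysis of the expected wait in such models.

In reliable facility location [6], [7], a facility has one site and may fail. Here the control chooses among *distributions* over sites. The closest result is by Goel, Guha and Munagala [8], who select random variables under a budget to minimize their expected minimum. This corresponds to a single request vertex. They prove strong inapproximability, and obtain a $(1+\varepsilon)$-approximation by exceeding the budget. Like them, we work with logarithms of tail probabilities. In contrast, we treat many request vertices, keep the budget, and give matching bounds.

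Our rounding uses iterative relaxation [9], [10] and a laminar family of enlarged balls, as in fault-tolerant $k$-median [11]. Additive errors logarithmic in the instance size are known for permutations [12] and for spanning trees with laminar constraints [13]. We need an error logarithmic in the *height* of a set, and obtain it with the union-by-weight rule from disjoint-set data structures. Our main lower bound uses a signed version of Hoffman's tree example from discrepancy theory [14], [15], which we turn into a hardness gadget. For comparison, additive hardness of order $\log n/\log\log n$ is known for chain-constrained spanning trees [16].

*Contributions:* Let $\kappa=\ln(1/\delta)$ and $\Lambda=2+(\ln\Delta)/\kappa$. We prove three results for independent drivers. First, occasionally ignored information makes the problem exponentially hard to approximate, given arrival probabilities of exponential range. Second, if each driver is unavailable with probability at least $\delta\le1/2$, we prove the lower bounds in the table. Third, under the same assumption, we give deterministic algorithms with the listed ratios.

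| Regime | NP-hard ratio | Achievable ratio |
|---|---|---|
| any fixed $\delta\le 1/2$ and $\Delta\ge1$ | $\Lambda^{\Omega(\kappa)}$ | $\Lambda^{O(\kappa)}$ |
| fixed $\delta\le1/2$, unrestricted $\Delta$ | $m^{\Omega(\kappa)}$ | $(m+2)^{O(\kappa)}$ |
| fixed $\Delta$, small fixed $\delta$ | $1/(\delta\kappa^{O(1)})$ | $2\Delta/\delta$ |

The constants in the exponents are absolute, and we have not optimized them.

Section II formulates the problem. Section III proves the lower bounds for information sharing, and Section IV gives the algorithms for information and payments together.

## II. Problem Formulation

Let $V$ be a finite set of vertices with metric travel times satisfying $1\le c(u,v)\le\Delta$ for $u\neq v$. Write $B(v,r)=\{u:c(u,v)\le r\}$. The next request arrives at $v$ with probability $p(v)$.

*Drivers' responses:* For each driver $i\in[m]$, the company chooses one action from an explicit list $A_i$. The lists are disjoint. An action $a$ has an expected payment $g_a\ge0$. Under this action, the driver waits at $u$ with probability $\mu_a(u)$ and is unavailable with probability $1-\mu_a(V)$. Drivers respond independently, and all input numbers are rational.

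A *fractional control* is a vector $y\ge0$ with $\sum_{a\in A_i}y_a=1$ for every $i$. Its cost is $g(y)=\sum_a g_ay_a$. A *control* is an integral fractional control.

*Global objective:* Let $W_v$ be the travel time from the nearest available driver to $v$, with $W_v=\Delta$ if no driver is available. The expected wait under a control $x$ is
$$D(x)=\sum_{v\in V}p(v)\,\mathbb E_x[W_v].$$

**Problem II.1.** Given a budget $\bar g$ that some control meets, find a control $x$ with $g(x)\le\bar g$ that minimizes $D(x)$.

We denote the optimal value by $\mathrm{OPT}$. In an *information sharing instance*, each driver has two actions, *informed* and *uninformed*, and there are no payments. The problem in [1] is the case in which each action places the driver at one vertex with certainty.

An instance is *$\delta$-uncertain* if $\mu_a(V)\le1-\delta$ for every action $a$. Throughout, $0<\delta\le 1/2$, so $\kappa\ge\ln2$. For such an instance, define the *load* on $S\subseteq V$ by
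$$\ell_a(S)=-\ln\bigl(1-\mu_a(S)\bigr),\qquad \ell_y(S)=\sum_a y_a\ell_a(S).$$
Under a control $x$, the set $S$ contains no driver with probability $e^{-\ell_x(S)}$. Therefore
$$D(x)=\sum_{v\in V}p(v)\int_0^\Delta e^{-\ell_x(B(v,r))}\,dr. \tag{1}$$
Loads are monotone in $S$. Since $(1-s)(1-t)\ge1-s-t$ for $s,t\ge0$, any disjoint sets $T_1,\dots,T_k\subseteq S$ satisfy
$$\sum_j\ell_a(T_j)\le\ell_a(S)\le\kappa. \tag{2}$$

## III. Control by Sharing Information

This section proves the lower bounds, all for information sharing instances. We specify non-negative weights in place of arrival probabilities, since normalizing them does not change any ratio.

### III.I Proof of Hardness for Ignored Information

We first make a small change to the model of [1]. Each driver has a *home* and a *target*. An uninformed driver waits at home. An informed driver waits at home with probability $q$, and otherwise moves to the target.

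**Theorem III.1.** *For every fixed rational $q\in(0,1)$, this problem is NP-hard to approximate within $2^{m^{1/4}}$, even if all travel times equal $1$. The instances use arrival probabilities of exponential range.*

*Proof.* With unit travel times, a vertex contributes its weight times the probability that it is empty. This probability is zero if the vertex is the home of an uninformed driver. Otherwise it is $(1-q)^rq^t$, where $r$ drivers have their home there and $t$ informed drivers have their target there.

We reduce from deciding whether an $n$-vertex graph has an independent set of size $k\le n$. Let $K=n^3$. Form a graph $\Gamma$ by replacing each vertex with $2K$ non-adjacent copies, and joining all copies of adjacent vertices. This multiplies the independence number by $2K$. Construct the following instance.

1. The vertices are a root, the vertices of $\Gamma$, and $2K$ *gates* for each edge of $\Gamma$.
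2. Each $u\in\Gamma$ is the home of one *leader*, whose target is the root.
3. Each gate of an edge $uu'$ is the home of two drivers, with targets $u$ and $u'$.
4. The root has weight $q^{-2Kk}$. Each $u\in\Gamma$ has weight $q^{-2K\deg u}/(1-q)$, and each gate has weight $q^{-K}/(1-q)^2$.

Suppose $\Gamma$ has an independent set of size $2Kk$. Inform exactly its leaders and the drivers whose targets lie in it. The root and each vertex of the set contribute $1$, and all other vertices contribute $0$. The total is at most $3Kn$.

Otherwise, every independent set of $\Gamma$ has size at most $2K(k-1)$. Consider any control. If the homes of the informed leaders are independent, then the root contributes at least $q^{-2K}$. If not, take an edge $uu'$ whose two leaders are informed. If one of its gates has both drivers informed, that gate contributes $q^{-K}$. In the remaining case, at least $2K$ of its gate drivers are uninformed. At least $K$ of them share a target, and that target contributes at least $q^{-K}$.

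The gap is therefore at least $q^{-K}/(3Kn)$. Since $m\le10K^3n^2=10n^{11}$, this exceeds $2^{m^{1/4}}$ for large $n$. ∎

### III.II Roads, Crowds and Guards

The next two reductions produce $\delta$-uncertain instances. They share the following parts.

*Roads.* A road is a set of points $0=t_1<\dots<t_L<t_{L+1}=\Delta$ on a line, with gaps at least $1$. Its vertices are $t_1,\dots,t_L$. Vertices on different roads are at distance $\Delta$, which gives a metric. Requests arrive only at the first vertex of a road, where the expected wait is
$$\sum_{s=1}^L(t_{s+1}-t_s)\,e^{-\ell_x(P_s)}.$$
Here $P_s$ is the *prefix* consisting of the first $s$ vertices. A road with one vertex is a *zone*.

*Profiles.* A profile $f$ assigns a non-negative number to each prefix, and is non-decreasing along each road. Let $|f|$ be the sum over the roads of its last values. Setting $\mu(P)=1-e^{-f(P)}$ defines an action with loads $f$. This action satisfies $\mu(V)\le1-\delta$ if $|f|\le1/2$, and also if $f$ is supported on one road and $|f|\le\kappa$.

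*Crowds.* Given any profiles $f_0,f_1$, let $M=\lceil2\max(|f_0|,|f_1|)\rceil$. A crowd consists of $M$ drivers, each with profile $f_0/M$ if uninformed and $f_1/M$ if informed. If a fraction $\theta$ of the crowd is informed, it adds the load $(1-\theta)f_0+\theta f_1$.

*Guards.* Let $\varphi$ be an affine function of the crowd fractions, with coefficients in $\{0,\pm1\}$, and let $\sigma>0$ be a margin. A guard for $\varphi$ is a new zone. On this zone we set $f_1=N$ for each crowd with coefficient $+1$, and $f_0=N$ for each crowd with coefficient $-1$. All other profiles vanish there. The load is then $N\varphi$ plus a constant, and we choose the weight so that the zone contributes $e^{-N(\varphi+\sigma/2)}$. Crowd sizes are set after all guards have been added.

We take $N$ large enough for two properties. If every guard has $\varphi\ge0$, the guards contribute at most $1$ in total. If some guard has $\varphi\le-\sigma$, it alone exceeds the lower bound being proved. Thus, in proving a lower bound, we may assume $\varphi>-\sigma$ for every guard. With the parameters of each theorem fixed, $N$ logarithmic in the input size suffices.

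Finally, we round all probabilities down, and round all positions and weights, to polynomially many bits. Every factor $1-\mu_a(S)$ is at least $\delta$, so this changes $D$ by a factor of $1+o(1)$, uniformly over controls.

### III.III Proof of Hardness for Many Distance Scales

**Theorem III.2.** *There is an absolute constant $c_0>0$ such that the following hold for $\delta$-uncertain information sharing, for every fixed rational $\delta\in(0,1/2]$.*

*(a) For every fixed rational $\Delta\ge1$, approximation within $\Lambda^{c_0\kappa}$ is NP-hard.*

*(b) If $\Delta$ is part of the input, approximation within $m^{c_0\kappa}$ is NP-hard.*

*Proof.* Consider a 3-CNF formula with $n$ variables, in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some absolute $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses [17].

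Assume first that $\ln\Delta\ge6\kappa$, and let $K\ge1$ be the largest integer with $3\kappa2^K\le\ln\Delta$. Each variable receives the following gadget.

1. Create a road whose $2^K$ prefixes are indexed by the strings $s\in\{0,1\}^K$ in lexicographic order. Let $I_u$ be the block of indices that begin with the string $u$.
2. For each string $u$ of length less than $K$, create a driver called a *switch*. Its uninformed profile is $0$ before $I_{u1}$, and $\kappa$ from $I_{u1}$ onward. Its informed profile is $0$ before $I_u$, $\kappa/2$ on $I_u$, and $\kappa$ after $I_u$.
3. Create a crowd. On this road, its $f_0$ is the sum of the informed switch profiles, and its $f_1$ is the sum of the uninformed switch profiles.
4. Let $b_s=f_0(s)+f_1(s)$ and $Z=\sum_se^{b_s}$. Give the gap following prefix $s$ the length $\Delta e^{b_s}/Z$. Give the first vertex the weight $Z/(2^K\Delta)$.

Since $0\le b_s\le2\kappa(2^K-1)$, we have $Z\le e^{3\kappa2^K}/4\le\Delta/4$. Hence every gap is at least $4$.

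Informing switch $u$ adds $\kappa/2$ to the loads in $I_{u0}$, subtracts $\kappa/2$ from those in $I_{u1}$, and changes no other prefix. Let $z_u\in\{0,1\}$ indicate that the switch is informed, and let $\theta$ be the informed fraction of the crowd. The load on prefix $s$ is $b_s+d_s$, where
$$d_s=\frac\kappa2\sum_{j=1}^K(-1)^{s_j}\bigl(z_{s_1\cdots s_{j-1}}-\theta\bigr).$$
The gadget therefore contributes
$$2^{-K}\sum_se^{-d_s}. \tag{3}$$

If $\ln\Delta<6\kappa$, set $K=1$ and replace the road with two zones, indexed $0$ and $1$. The single switch puts load $\kappa/2$ on zone $0$ if informed, and on zone $1$ otherwise. Define the crowd and $b_s$ as before, and give zone $s$ the weight $e^{b_s}/(2\Delta)$. The contribution is again (3). In both cases, $\Lambda\le2+6\cdot2^K\le16^K$.

If $\theta\in\{0,1\}$ and every $z_u$ equals $\theta$, then (3) equals $1$. For a general control, average (3) over $s_K$, then over $s_{K-1}$, and so on. Each average gives a factor $\cosh\bigl(\frac\kappa2(z_u-\theta)\bigr)$, and $|z_u-\theta|\ge\min(\theta,1-\theta)$. Thus the gadget contributes at least
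$$\cosh\Bigl(\frac\kappa2\min(\theta,1-\theta)\Bigr)^K. \tag{4}$$

Give the positive literal of the variable the value $\theta$, and the negative literal the value $1-\theta$. For each clause, add a guard with margin $1/4$, where $\varphi$ is the sum of the values of its literals minus $1$.

If the formula is satisfiable, set each $\theta$ and all of its switches to the truth value of the variable. The total is at most $n+1$.

Suppose instead that every assignment violates at least an $\varepsilon_0$ fraction of the $5n/3$ clauses. Call a variable *undecided* if $1/4<\theta<3/4$, and round every $\theta$ to a nearest integer. A violated clause without an undecided variable would have $\varphi\le-1/4$. So every violated clause contains an undecided variable, and at least $\rho n$ variables are undecided, where $\rho=\varepsilon_0/3$. Let $\xi=\cosh(\kappa/8)^K$. By (4) and the weighted AM–GM inequality, the total is at least
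$$n\bigl(1-\rho+\rho\xi\bigr)\ge n\xi^\rho.$$
The function $(\ln\cosh t)/t$ is increasing for $t>0$, and $\kappa\ge\ln2$. Hence $\ln\xi=\Omega(\kappa K)=\Omega(\kappa\ln\Lambda)$, with absolute constants. This proves (a).

For (b), take $K=\lceil\log_2n\rceil$ and $\Delta=\delta^{-3\cdot2^K}$, which has polynomially many bits. Each crowd has $O(\kappa n)$ drivers, so $m\le n^3$ for large $n$. Then $\Lambda\ge n\ge m^{1/3}$, and the same gap proves (b). ∎

### III.IV Proof of Hardness for One Distance Scale

For bounded $\Delta$, a second reduction gives the sharp power of $1/\delta$.

**Theorem III.3.** *There is an absolute constant $C_0$ such that, for all fixed rational $\delta\in(0,e^{-2})$ and $\Delta\ge1$, it is NP-hard to approximate $\delta$-uncertain information sharing within $1/(\delta\kappa^{C_0})$.*

*Proof.* A Label Cover instance is a biregular bipartite graph with sides $U$ and $R$, together with a map $\pi_{uw}$ from left labels to right labels for each edge $uw$. A labeling satisfies the edge if $\pi_{uw}$ sends the label of $u$ to the label of $w$. For every fixed $\eta\in(0,1/2]$, it is NP-hard to distinguish fully satisfiable instances from those in which at most an $\eta$ fraction of the edges can be satisfied, with label sets of size $(1/\eta)^{O(1)}$ [17], [18].

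Take $\eta=1/(8\kappa)$, and let $[k]$ be the left label set. Construct the following instance.

1. For each vertex $v\in U\cup R$ and each of its labels $\alpha$, create a crowd with informed fraction $\theta_{v,\alpha}$.
2. For each $u\in U$, create zones $(u,1),\dots,(u,k)$, each of weight $e^\kappa/\Delta$. The crowd of $(u,\alpha)$ puts load $\kappa\theta_{u,\alpha}$ on zone $(u,\alpha)$.
3. For each $u\in U$ and $\alpha<k$, create a switch. It puts load $\kappa$ on $(u,\alpha)$ if informed, and on $(u,\alpha+1)$ otherwise.
4. Add guards with margin $1/(2\kappa)$ for all the functions $\theta_{w,\pi_{uw}(\alpha)}-\theta_{u,\alpha}$ and $1-\sum_\beta\theta_{w,\beta}$, where $w\in R$.

Given a labeling that satisfies every edge, let $\theta$ be its indicator vector. The $k-1$ switches of $u$ can cover the $k-1$ zones other than that of its label. Every zone in step 2 then has load $\kappa$ and contributes $1$. The total is at most $k|U|+1\le2k|U|$.

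Now suppose that at most an $\eta$ fraction of the edges can be satisfied. Call $u\in U$ *committed* if $\theta_{u,\alpha}\ge1/\kappa$ for some $\alpha$, and give it such a label. For $w\in R$, list the labels $\beta$ with $\theta_{w,\beta}>1/(2\kappa)$. By the guards, this list has fewer than $4\kappa$ entries, and it contains the projected label of every committed neighbor. Choosing a random entry from each non-empty list satisfies each edge at a committed vertex with probability at least $1/(4\kappa)$. Hence at most half of $U$ is committed.

Every $u\in U$ has a zone that receives no switch. If $u$ is not committed, this zone has load less than $1$ and contributes at least $e^{\kappa-1}$. The gap is therefore at least $e^{\kappa-1}/(4k)$. The theorem follows from $k\le(8\kappa)^{O(1)}$ and $\kappa\ge2$. ∎

## IV. Control by Information and Payment

We now return to Problem II.1, with arbitrary action lists and a budget.

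**Theorem IV.1.** *There is an absolute constant $C$ and a deterministic polynomial-time algorithm with the following guarantee. On every $\delta$-uncertain instance with $0<\delta\le1/2$, it returns a control $x$ with $g(x)\le\bar g$ and*
$$D(x)\le\min\Bigl\{\frac{2\Delta}{\delta},\ \Lambda^{C\kappa},\ (m+2)^{C\kappa}\Bigr\}\cdot\mathrm{OPT}.$$

The algorithm solves a convex relaxation, rounds it in two ways, and returns the better control.

### IV.I Convex Relaxation

Extend $D$ to fractional controls by (1). The integral is a finite sum, so $\ln D$ is a log-sum-exp of affine functions and is convex. Along a segment between two fractional controls, its second derivative is the variance of a quantity in $[-\kappa m,\kappa m]$. The Frank–Wolfe method [19] therefore finds, using $O(\kappa^2m^2)$ linear programs, a fractional control $y$ with
$$g(y)\le\bar g,\qquad D(y)\le\tfrac32\,\mathrm{OPT}. \tag{5}$$

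Both rounding algorithms maintain a fractional control $z$, initially $y$. Let $F=\{a:0<z_a<1\}$, and let $n_F$ be the number of drivers with an action in $F$. Then
$$\sum_{a\in F}z_a=n_F\le|F|/2.$$

Given a family $\mathcal A$ of *active* sets, consider the fractional controls that agree with $z$ outside $F$ and have the same loads as $z$ on $\mathcal A$. A *step* replaces $z$ with a cheapest vertex of this polytope. A step never increases the cost. The polytope is described by non-negativity and $n_F+|\mathcal A|$ equations on $F$, so the step shrinks $F$ whenever $n_F+|\mathcal A|<|F|$.

### IV.II Rounding Algorithm for One Distance Scale

The first algorithm is a variant of classical assignment rounding [9], [10].

**Lemma IV.2.** *Any fractional control $y$ can be rounded in polynomial time to a control $x$ with $g(x)\le g(y)$ and $D(x)\le(\Delta/\delta)D(y)$.*

*Proof.* Keep each singleton $\{v\}$ active until the first time that
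$$\sum_{a\in F}z_a\ell_a(\{v\})\le\kappa.$$
By (2), these sums total at most $\kappa n_F$ over all $v$. So while $F\ne\emptyset$, fewer than $n_F$ singletons are active, and a step shrinks $F$. Let $x$ be the final control.

After $\{v\}$ becomes inactive, its load can fall by at most $\kappa$. Since $B(v,r)=\{v\}$ for $r<1$,
$$\mathbb E_x[W_v]\le\Delta e^{-\ell_x(\{v\})}\le\frac\Delta\delta e^{-\ell_y(\{v\})}\le\frac\Delta\delta\int_0^\Delta e^{-\ell_y(B(v,r))}\,dr.$$
Summing with the weights $p(v)$ proves the lemma. ∎

### IV.III Rounding Algorithm for Many Distance Scales

A family of non-empty sets is *laminar* if any two members are nested or disjoint. The *height* $h(S)$ of a member $S$ is the number of sets in a longest chain of members whose largest set is $S$. We first replace the balls in (1) with a laminar family of small height.

**Lemma IV.3.** *Given $y$, one can construct in polynomial time a laminar family $\mathcal L$ with the following properties.*

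*(a) For every $v\in V$ and $r\in[0,\Delta)$, some $S\in\mathcal L$ satisfies $S\subseteq B(v,12r/\delta)$ and $\ell_y(S)\ge\ell_y(B(v,r))-\kappa$.*

*(b) Every $S\in\mathcal L$ has $h(S)\le\min\{\Lambda,\,1+\ell_y(S)/\kappa\}$.*

*Proof.* Let $\gamma=2/\delta\ge4$ and $J=\lceil\log_\gamma\Delta\rceil$. Set $r_0=0$ and $r_j=\gamma^j$ for $1\le j\le J$. For each level $j=0,\dots,J$ in turn, do the following.

1. Scan the vertices in non-increasing order of $\ell_y(B(v,r_j))$. Make a vertex a center if its distance from every earlier center of this level exceeds $4r_j$.
2. For each center $u$, form a *cluster* as the union of $B(u,r_j)$ and all lower-level clusters that meet this ball.

By induction, this cluster lies in $B(u,2r_j)$, because lower-level clusters have diameter at most $4r_{j-1}\le r_j$. Hence the clusters of one level are disjoint. A lower-level cluster that meets the new cluster either meets the ball, or is nested with an absorbed cluster. In both cases it lies inside the new cluster. So the clusters form a laminar family, and every chain has at most $J+1\le\Lambda$ members.

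Given $v$ and $r$, choose $j=0$ if $r<1$, and otherwise the least $j\ge1$ with $r_j\ge r$. Then $B(v,r)\subseteq B(v,r_j)$ and $r_j\le\gamma r$. By the scanning order, some center within $4r_j$ of $v$ has a ball of load at least $\ell_y(B(v,r_j))$. Its cluster lies in $B(v,6r_j)\subseteq B(v,12r/\delta)$.

Let $\mathcal L$ consist of the clusters $S$ that properly contain no cluster with the same value of $\lfloor\ell_y(\cdot)/\kappa\rfloor$. Every cluster contains a member of $\mathcal L$ whose load is smaller by at most $\kappa$, which proves (a). The floor strictly increases along any chain in $\mathcal L$, which proves (b). ∎

The next lemma is the main step. Its error bound for a set does not depend on the size of the family.

**Lemma IV.4.** *Given a laminar family $\mathcal L$ and a fractional control $y$, one can find in polynomial time a control $x$ with $g(x)\le g(y)$ and*
$$|\ell_x(S)-\ell_y(S)|\le18\kappa\ln\bigl(1+h(S)\bigr)\qquad\text{for all }S\in\mathcal L.$$

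*Proof.* Give each set the weight $\omega(S)=1/\bigl(h(S)(h(S)+1)\bigr)$. The sets in a chain have distinct heights, so every chain has total weight at most $1$.

Initially every set is active and forms its own *group*. Each group has exactly one active set until the group is retired. The *children* of an active set are its maximal active proper subsets. Write $\nu(S)=\sum_{a\in F}\ell_a(S)$ for the current $F$. While $F\ne\emptyset$, apply the first rule that is available.

1. *Retire.* If an active set $S$ has no child and $\nu(S)\le4\kappa$, deactivate $S$ and retire its group.
2. *Merge.* If an active set $S$ has exactly one child $T$ and $\nu(S)-\nu(T)\le4\kappa$, merge their groups. Deactivate whichever of $S,T$ belonged to the lighter group, breaking ties arbitrarily, and give it a pointer to the other.
3. Otherwise, take a step.

Throughout, $\ell_z(S)=\ell_y(S)$ for every active set $S$.

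*Termination.* Suppose that rule 3 is reached. The *surplus* of an active set is its value of $\nu$ minus the sum of the values of its children. By (2), the surpluses are non-negative and total at most $\kappa|F|$. Each active set with at most one child has surplus greater than $4\kappa$, so there are fewer than $|F|/4$ such sets. A forest has no more branching nodes than leaves. Hence fewer than $|F|/2$ sets are active, and the step shrinks $F$. The other two rules shrink the active family.

*Every group is a chain.* Two distinct sets of $\mathcal L$ are related in one of three ways: the first contains the second, the second contains the first, or they are disjoint. We claim that for any two unretired groups, a member of the first and a member of the second are always related in the same way as the two active sets.

This holds initially. Consider a merge of $S$ with its only child $T$. Any other active set contains $S$, is disjoint from $S$, or lies inside $T$. So it has the same relation to $S$ as to $T$, and the claim is preserved. The claim also shows that, at this merge, every member of the group of $S$ contains every member of the group of $T$. By induction, every group is a chain and has weight at most $1$.

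*Error.* Let $x$ be the final control, and let $E(S)=\ell_x(S)-\ell_y(S)$. At any time when $S$ is active,
$$E(S)=\sum_{a\in F}(x_a-z_a)\ell_a(S).$$
Thus $|E(S)|\le4\kappa$ if $S$ is deactivated by rule 1, and $E(S)=0$ if $S$ is active at the end. At a merge, $\ell_a(S)\ge\ell_a(T)$ for all $a$, so
$$|E(S)-E(T)|\le\nu(S)-\nu(T)\le4\kappa.$$

Starting from any $S\in\mathcal L$, follow the pointers until they end. Each pointer comes from a different merge, and that merge at least doubled the weight of the group containing $S$. So there are at most $\log_2(1/\omega(S))$ pointers on the path. With $h=h(S)$,
$$|E(S)|\le4\kappa\bigl(1+\log_2(h(h+1))\bigr)\le12\kappa\log_2(h+1)\le18\kappa\ln(h+1).\qquad∎$$

Together, the two lemmas control the whole distribution of the wait at every vertex.

**Lemma IV.5.** *There is an absolute constant $C_1$ such that any fractional control $y$ can be rounded in polynomial time to a control $x$ with $g(x)\le g(y)$ and the following property. For all $v\in V$ and $r\in[0,\Delta)$, writing $b=\ell_y(B(v,r))$,*
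$$\Pr\nolimits_x\bigl[W_v>12r/\delta\bigr]\le\min\{\Lambda,\,2+b/\kappa\}^{C_1\kappa}\,e^{-b}. \tag{6}$$

*Proof.* Apply Lemma IV.4 to the family of Lemma IV.3. Let $H=\min\{\Lambda,2+b/\kappa\}\ge2$. Take $S$ from Lemma IV.3(a), and write $\ell_y(S)=b+(s-1)\kappa$ with $s\ge0$. By Lemma IV.3(b), $1+h(S)\le1+H+s\le H(2+s)$. Therefore
$$\ell_x(S)\ge b-18\kappa\ln H+\kappa\bigl(s-1-18\ln(2+s)\bigr).$$
The last bracket is bounded below by an absolute constant. Since $H\ge2$, we obtain $\ell_x(S)\ge b-C_1\kappa\ln H$. The event $W_v>12r/\delta$ requires $S$ to be empty, which proves (6). ∎

*Proof of Theorem IV.1.* Take $y$ from (5). Lemma IV.2 gives the first ratio. For the other two, use Lemma IV.5 and note that $b\le\kappa m$. Since
$$\mathbb E_x[W_v]=\frac{12}{\delta}\int_0^\Delta\Pr\nolimits_x[W_v>12r/\delta]\,dr,$$
we get
$$D(x)\le\frac{12}\delta\min\{\Lambda,m+2\}^{C_1\kappa}D(y).$$
The remaining factor $18/\delta=2^{O(\kappa)}$ is absorbed into the exponent.

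The loads need only be computed to inverse-polynomial accuracy. On a laminar family, round down each increment $\ell_a(S)-\sum_T\ell_a(T)$, where $T$ ranges over the maximal members properly inside $S$. This preserves (2) on the family. The resulting errors, and those in the scanning order, can be made to cost a factor below $4/3$, which the stated ratios allow. ∎

The dependence on $\Delta$ and $m$ disappears if we compare with a slightly less reliable fleet. Let $\mathrm{OPT}_\varepsilon$ be the optimal value when each $\mu_a$ is replaced with $(1-\varepsilon)\mu_a$, with the same costs and budget.

**Corollary IV.6.** *For $\delta$-uncertain instances and $\delta,\varepsilon\in(0,1/2]$, one can find in polynomial time a control $x$ with $g(x)\le\bar g$ and $D(x)\le(1/\varepsilon)^{O(\kappa)}\,\mathrm{OPT}_\varepsilon$.*

*Proof.* Let $D_\varepsilon$ be (1) with all loads multiplied by $1-\varepsilon$. By convexity,
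$$-\ln\bigl(1-(1-\varepsilon)\mu_a(S)\bigr)\le(1-\varepsilon)\ell_a(S).$$
So, as in (5), we can find $y$ within the budget with $D_\varepsilon(y)\le\frac32\mathrm{OPT}_\varepsilon$. Round it by Lemma IV.5. Since $(2+t)^{C_1}e^{-\varepsilon t}\le(1/\varepsilon)^{O(1)}$ for all $t\ge0$, the right side of (6) is at most $(1/\varepsilon)^{O(\kappa)}e^{-(1-\varepsilon)b}$. Integrating as above proves the claim. ∎

## V. Conclusion

This paper examined the re-balancing controls of [1] when the drivers' responses are random and independent. A fixed chance of ignoring information destroys the constant-factor approximability of the deterministic problem. If every driver is unavailable with probability at least $\delta\le1/2$, the best polynomial-time ratio is $\Lambda^{\Theta(\kappa)}$ unless P = NP. For fixed $\Delta$ and $\delta\to0$, it is $(1/\delta)^{1+o(1)}$.

These are worst-case bounds, and we have not evaluated the algorithms on trip data. The exact constant in the exponent for large $\Delta$ remains open, as does the case of correlated drivers.
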